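\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dx}{\mathcal{D}_{\mathbf{x}}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
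\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}

\title{Robustly Learning Any Monotone Neuron\\ via Sharpness Outside a Small Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning of a single neuron under the $L_2^2$ loss, when the activation is an unknown monotone function with an arbitrary bias. Fully polynomial constant-factor learners for this class were known only for Gaussian features. We give a polynomial-time algorithm with error $O(\opt)+\eps$ whenever the features are independent and have bounded standardized moments of order $2+\rho$. The features may be discrete, asymmetric and heavy-tailed, and no margin condition is needed. The guarantee also holds for dependent features with convex concentration. The learner is improper, and we show that this is unavoidable: under the same assumptions, finding a single neuron within any constant factor of optimal is NP-hard. The analysis rests on an error bound that holds outside a subspace of logarithmic dimension.
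\end{abstract}

\section{Introduction}

We consider the task of fitting a single neuron to arbitrarily labeled data. The learner sees examples $(\x,y)\in\R^d\times[0,1]$ drawn from a distribution $\D$, and a hypothesis $h$ has loss $\Ltwo(h)=\E[(h(\x)-y)^2]$. The benchmark is the best function $\sigma(\w\cdot\x)$ with $\sigma$ monotone. Neither $\w$ nor $\sigma$ is known, so the bias and the scale of the neuron can be absorbed into $\sigma$.

\begin{problem}[Robustly Learning a Monotone Neuron]\label{prob}
Fix $\eps\in(0,1/2)$ and $\alpha\ge2$. Let $\opt$ be the infimum of $\Ltwo$ over all functions $\sigma(\w\cdot\x)$ such that $\|\w\|_2=1$ and $\sigma:\R\to[0,1]$ is non-decreasing and $\alpha$-Lipschitz. A $C$-approximate learner uses i.i.d.\ samples from $\D$ to output, with probability at least $2/3$, an efficiently evaluable $h$ with $\Ltwo(h)\le C\,\opt+\eps$.
\end{problem}

Our running time depends on $\alpha$ only through $\log\alpha$, so the activation may be exponentially steep. For instance, every halfspace on $\{\pm1\}^d$ is covered with $\log\alpha=O(d\log d)$. Unbounded activations such as the ReLU, and unbounded labels, are handled by truncation (Appendix~\ref{app:impl}).

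Some assumption on the marginal $\Dx$ is necessary, even for the ReLU and even for improper learners~\cite{DKMR22}. The known constant-factor learners fall into two groups. The first allows general distributions and restricts the neuron. After results for log-concave and similar marginals~\cite{DGKKS20,DKTZ22}, Wang, Zarifis, Diakonikolas and Diakonikolas~\cite{WZDD23} reached discrete and heavy-tailed ones. They proved a local error bound (\emph{sharpness}) for a convex surrogate, assuming that the tails decay like $t^{-4-\rho}$, that $\sigma'$ is bounded below on the positive axis, and that the optimal vector $\w^*$ satisfies the margin condition
\begin{equation}\label{eq:margin}
\E\big[\x\x^\top\ind\{\w^*\cdot\x\ge\gamma\|\w^*\|_2\}\big]\succeq\lambda\I .
\end{equation}
The second group allows general neurons and fixes the marginal to be Gaussian. It includes ReLUs with arbitrary bias~\cite{GV25}, all known monotone Lipschitz activations~\cite{ZWDD25}, and unknown ones~\cite{WZDD25}.

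There is a wide gap between the two groups. Sigmoids and thresholds have no lower bound on $\sigma'$. Condition~\eqref{eq:margin} fails on the cube for $\w^*=(1,1,0,\dots,0)$, and its analogue for a biased neuron that fires with probability $p$ forces $\lambda\le p$. The Gaussian analyses use rotation invariance and Hermite expansions. Even for halfspaces on the cube, the best fully polynomial guarantee that we know of is $\widetilde O(\opt)+\eps$~\cite{Cube26}, which followed the bound $\opt^{\Omega(1)}+\eps$ of~\cite{CKSV25}. This leads to the question:
\begin{center}
\emph{Do discrete and heavy-tailed features admit efficient constant-factor learners\\ for every monotone neuron, with no margin condition?}
\end{center}
We show that they do when the features are independent, and that the learner must then be improper.

\subsection{Overview of Results}

\paragraph{Distributional Assumptions.} Our assumption concerns the marginal alone.

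\begin{assumption}\label{as}
The marginal $\Dx$ has mean zero and identity covariance, and one of the following holds for constants $K\ge1$ and $\rho\in(0,1]$.
\begin{itemize}
\item[(I)] \textbf{Independence.} The coordinates are independent, and $\E|x_i|^{2+\rho}\le K$ for all $i$.
\item[(II)] \textbf{Convex concentration.} Every convex $1$-Lipschitz $g:\R^d\to\R$ satisfies $\Pr[|g-\E g|\ge t]\le2e^{-t^2/K^2}$ for all $t>0$.
\end{itemize}
\end{assumption}

Case (I) contains, after scaling, all the discrete and heavy-tailed product distributions treated in~\cite{WZDD23}. Those examples are symmetric and identically distributed, with tails of order at least seven; we need none of these properties. Case (II) contains every isotropic distribution with a bounded log-Sobolev constant.

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
Under Assumption~\ref{as}, there is a constant $C=C(K,\rho)$ and a $C$-approximate learner for Problem~\ref{prob} that draws $(d/\eps)^C$ samples and runs in time $(d\log(2\alpha)/\eps)^C$.
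\end{theorem}

The ratio does not depend on the activation, the bias, or the scale of the weights. As a special case, rounding the output gives misclassification error $O(\opt)+\eps$ for halfspaces on the cube in fully polynomial time.

The hypothesis in Theorem~\ref{thm:main} is not a single neuron. Our second result shows that it cannot be, however many moments are bounded.

\begin{theorem}[Hardness of Proper Learning]\label{thm:hard}
Fix $C\ge1$ and $r\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\poly(d,1/\eps)$-time $C$-approximate learner outputs a function $\hat\sigma(\hat\w\cdot\x)$ with $\hat\sigma$ non-decreasing. This holds even if $\alpha=2$ and the coordinates are independent, with mean zero, variance one and $\E|x_i|^r\le3^r$.
\end{theorem}

\subsection{Technical Contributions}

Call a distribution \emph{$M$-smooth} if its $\x$-marginal has density at most $M$ with respect to $\Dx$. Thresholding the labels and boosting reduce Problem~\ref{prob} to the following task. We are given an $M$-smooth distribution, with $M=O(1/\eps)$, whose binary labels agree with the sign of an affine function $u^*$ on all but a small constant fraction of points. We must find a bounded function that has constant correlation with the labels.

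This is easy when second moments are bounded and the error bound $\E|\bv\cdot\x+b|\ge\lambda\|(\bv,b)\|_2$ holds, since $(\E[y\x],\E[y])$ is then a good direction. Reweighting destroys both properties. For example, an $M$-smooth distribution on the cube can lie in $\log_2M$ independent hyperplanes. On the other hand, time $\poly(M)$ pays for an exhaustive search, to constant accuracy, in $O(\log M)$ dimensions.

\paragraph{Sharpness Outside a Small Subspace.} We partition any $M$-smooth distribution into $\poly(d,M)$ cells so that, on most of them, both properties hold orthogonally to a known subspace of dimension $O(\log M)$ (Proposition~\ref{prop:part}). Heavy tails make this delicate, because conditioning on an event of probability $1/M$ can inflate the variance in $M^{\Omega(1)}$ directions. We use three kinds of splits and pay for them with three relative entropies. The extra $\rho$ in the moment assumption pays for recording which coordinate is unusually large.

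\paragraph{Search Without Branching.} Searching in a small subspace $V$ does not finish the job. The components of $u^*$ inside and outside $V$ may cancel almost exactly on most of the cell, and the labels then reveal only the sign of a tiny remainder. Resolving the cancellation by guessing would multiply the running time by $\poly(M)$ for each bit of precision.

We show that in this situation the error bound yields \emph{some} affine function that is far from $V$ and nearly vanishes on most of the cell. We call such a function flat. It need not resemble $u^*$. We keep a list of $O(\log M)$ flat functions and include their span in $V$. Flat functions have small effective dimension (Lemma~\ref{lem:flat}), so after inserting a new one we can delete an old one at little cost. A determinant then grows geometrically, and the process must end with a weak hypothesis. Each round adds $\poly(M)$ to the running time instead of multiplying it.

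Appendix~\ref{app:prior} lists the earlier ideas on which these steps draw.

\subsection{Notation}

Constants, including those in $O(\cdot)$ and $\poly(\cdot)$, may depend on $K$ and $\rho$. Logarithms are natural, and $M\ge3$. We write $\Ent(p)$ for the binary entropy, which satisfies $\Ent(p)\le p\log(e/p)$. We write $\KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. An affine function $u(\x)=\w\cdot\x+b$ has \emph{weight vector} $\w$ and norm $\|u\|=\|(\w,b)\|_2$. Arithmetic on real numbers has unit cost.

\section{Landscape of Smooth Distributions}

\subsection{Consequences of the Distributional Assumptions}

We use the Hanson--Wright inequality of Adamczak~\cite{Ada15} in its exponential moment form. It applies in particular to vectors with bounded independent coordinates, by Talagrand's inequality~\cite{Tal95}.

\begin{fact}\label{fact:hw}
Let $\z$ have mean zero and satisfy convex concentration with constant $K'$. There is $\kappa=\kappa(K')\ge1$ such that every symmetric $\A$ with $\|\A\|_{\rm op}\le1/\kappa$ satisfies
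\[
\log\E\exp\big(\z^\top\A\z-\E[\z^\top\A\z]\big)\le\kappa\|\A\|_F^2 .
\]
\end{fact}

We also need a small-ball bound. It is vacuous for matrices of small rank, which is why it can hold for discrete distributions.

\begin{lemma}\label{lem:sb}
There is a constant $K_1$ such that, for every matrix $\A$ with $\|\A\|_{\rm op}\le1$ and every vector $\ba$,
\[
\E_{\x\sim\Dx}\exp\big(-\|\A\x+\ba\|_2^2/2\big)\le K_1\exp\big(-\|\A\|_F^2/K_1\big).
\]
\end{lemma}

\begin{proof}
Suppose that $G\ge0$ satisfies $\Pr[|G-\E G|\ge t]\le2e^{-t^2/L^2}$ for all $t>0$, and that $\E G^2\ge s$. Then
\begin{equation}\label{eq:lap}
\E e^{-G^2/4}\le2e^{-s/(8L^2)}+e^{-s/32}.
\end{equation}
This is trivial for $s<4L^2$. Otherwise $\mathrm{Var}(G)\le2L^2$ gives $\E G\ge\sqrt{s/2}$, so $\Pr[G^2\le s/8]\le2e^{-s/(8L^2)}$.

In case (II), apply \eqref{eq:lap} to $G=\|\A\x+\ba\|_2$ with $s=\|\A\|_F^2$.

In case (I), let $\varphi_i$ be the characteristic function of $x_i$. Since $|\varphi_i(t)-1+t^2/2|\le K|t|^{2+\rho}$, we have $|\varphi_i(t)|\le e^{-t^2/4}$ for $|t|\le t_0:=(4K)^{-1/\rho}$. Let $\chi(t)=\max\{0,\min\{|t|,t_0-|t|\}\}$. For a standard Gaussian vector $\mathbf g$, put $\xi=\A^\top\mathbf g$ and $G^2=\sum_i\chi(\xi_i)^2$. Then
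\[
\E_\x e^{-\|\A\x+\ba\|_2^2/2}=\E_{\mathbf g}\E_\x e^{\mathrm i\,\mathbf g\cdot(\A\x+\ba)}\le\E_{\mathbf g}\prod_i|\varphi_i(\xi_i)|\le\E_{\mathbf g}e^{-G^2/4}.
\]
The function $G$ is $1$-Lipschitz in $\mathbf g$. Each $\xi_i$ has variance at most one, so $\E\chi(\xi_i)^2\ge c\,\E\xi_i^2$ for some $c=c(t_0)>0$. Hence $\E G^2\ge c\|\A\|_F^2$, and \eqref{eq:lap} applies by Gaussian concentration.
\end{proof}

The next lemma bounds the effective dimension of a family of flat functions. Each function may be arbitrarily large on its own exceptional set.

\begin{lemma}[Few Flat Directions]\label{lem:flat}
There are constants $\theta_0,C_0>0$ with the following property. Let $\theta\le\theta_0$, $k\ge1$ and $n\ge C_0k$, and let $Q$ be $e^k$-smooth. Let $u_1,\dots,u_n$ be affine functions with weight vectors $\w_j$ and $Q(|u_j|>\theta)\le4\theta$. Then $\G=\sum_j\w_j\w_j^\top$ satisfies
\[
\sum_{j=1}^n\w_j^\top(\I+\G)^{-1}\w_j\le n/10 .
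\]
\end{lemma}

\begin{proof}
By Markov's inequality, with $Q$-probability at least $1/2$ at most $8\theta n$ indices have $|u_j(\x)|>\theta$. There are at most $e^{\Ent(8\theta)n}$ index sets of that size. So some $J\subseteq[n]$ with $|J|\ge(1-8\theta)n$ satisfies
\[
\Pr_{\x\sim\Dx}\big[\,|u_j(\x)|\le\theta\text{ for all }j\in J\,\big]\ge\tfrac12e^{-k-\Ent(8\theta)n}.
\]
Write $(u_j(\x))_{j\in J}=\B\x+\mathbf b$ and $\A\x+\ba=(\I+\B\B^\top)^{-1/2}(\B\x+\mathbf b)$. Then $\|\A\|_{\rm op}\le1$, and $\|\A\x+\ba\|_2^2\le\theta^2n$ on the event above. Lemma~\ref{lem:sb} gives
\[
\|\A\|_F^2\le K_1\big(k+\log(2K_1)+(\Ent(8\theta)+\theta^2)n\big).
\]
Since $\B^\top\B\preceq\G$, the terms with $j\in J$ sum to at most $\sum_{j\in J}\w_j^\top(\I+\B^\top\B)^{-1}\w_j=\|\A\|_F^2$. Each of the at most $8\theta n$ other terms is at most one. Now take $\theta_0$ small and $C_0$ large.
\end{proof}

\subsection{Partitioning Restores Sharpness}

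\begin{proposition}\label{prop:part}
There is a constant $\lambda>0$ with the following property. Let $P$ be an $M$-smooth distribution supported on $\|\x\|_2\le R_0$, where $R_0\ge\sqrt d$. For some $k=O(\log M)$, one can compute in time $\poly(d,M,R_0)$ a decision tree whose leaves partition $\R^d$, and mark leaves of total mass at least $3/4$ as good. Each good leaf has mass at least $e^{-k}$, and its conditional distribution $Q$ is $e^k$-smooth. It comes with a subspace $V_0$ of dimension at most $k$ such that
\begin{equation}\label{eq:sharp}
\E_Q[(\bv\cdot\x)^2]\le2\quad\text{and}\quad\E_Q|\bv\cdot\x|\ge2\lambda\qquad\text{for all unit }\bv\perp V_0 .
\end{equation}
\end{proposition}

We describe the construction with exact expectations. Appendix~\ref{app:impl} explains why sample estimates suffice.

\paragraph{Parameters.} In case (I), set
\[
\Gamma=\frac{40}\rho,\quad\tau=\frac{\sqrt\rho}{100},\quad q=2+\frac\rho4,\quad q'=2+\frac\rho8,\quad c=\frac2{q'}-\frac2q,\quad\delta=\Big(1+\frac{4q}\rho\Big)T^{-\rho/4}.
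\]
Here $T$ is a constant so large that $T^{\rho/4}\ge20K$ and $c\tau^2\delta^{-2/q}\ge4(\Gamma+3)$. Write $\x=\z+\br+\bmu$, where
\[
r_i=x_i\ind\{|x_i|>T\},\qquad\bmu=\E_{\Dx}[\x-\br].
\]
Under $\Dx$, the vector $\z$ has bounded, independent, centered coordinates. Its covariance satisfies $0.9\,\I\preceq\mathbf\Sigma\preceq\I$, because $\mathrm{Var}(z_i)\ge1-2KT^{-\rho}$.

In case (II), set $\z=\x$, $\br=\bmu=\mathbf 0$, $\mathbf\Sigma=\I$ and $\Gamma=0$. In both cases, let $\kappa$ be the constant of Fact~\ref{fact:hw} for $\z$, and set $\Lambda=8\kappa(\Gamma+3)$ and $p_0=10^{-4}R_0^{-4}$.

\paragraph{The Tree.} Each node carries the conditional distribution $Q$ of $P$ and a set of \emph{pinned} coordinates, which is empty at the root. Let $\B(Q)=\E_Q[\z\z^\top]-\mathbf\Sigma$. Let $\mathbf\Pi$ project onto the eigenspaces of $\B(Q)$ with eigenvalues in $[-1/2,1/2]$. We split the node into an event $E$ and its complement, using the first rule that applies. In case (II), only Rule 3 is used.

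\begin{enumerate}
\item \emph{Heavy coordinate.} Some unpinned $i$ and some $t\ge T$ have $Q(|x_i|>t)\ge t^{-2-\rho/2}$. Take $E=\{|x_i|>t\}$, and pin $i$ in the subtree below $E$.
\item \emph{Correlated tails.} Let $\ba$ be a unit vector, supported on the unpinned coordinates, that maximizes $\mathrm{Var}_Q(\ba\cdot\br)$. Let $g=\ba\cdot(\br-\E_Q\br)$. For one of the two signs of $\ba$ and some $t>0$, we have $Q(g\ge t)\ge\max\{(\tau/t)^{q'},p_0\}$. Take $E=\{g\ge t\}$.
\item \emph{Variable quadratic form.} Let $\A=\mathbf\Pi\A\mathbf\Pi$ be a symmetric matrix with $\|\A\|_F=1$ that maximizes $\mathrm{Var}_Q(\z^\top\A\z)$. Let $g=\z^\top\A\z-\E_Q[\z^\top\A\z]$. For one of the two signs of $\A$ and some $t\ge\Lambda$, we have $Q(g\ge t)\ge\max\{e^{-t/\Lambda},p_0\}$. Take $E=\{g\ge t\}$.
\end{enumerate}

Both maximizations are eigenvector computations. Let $\Psi_0=(\Gamma+2)\log M$. A node is a leaf if no rule applies or if its mass is below $e^{-8\Psi_0}$.

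\begin{proof}[Proof of Proposition~\ref{prop:part}]
We have $|g|\le2R_0$ in Rule 2 and $|g|\le8R_0^2$ in Rule 3, and $g$ has mean zero. Hence every step down the tree either pins a coordinate or multiplies the mass by at most $1-1/\poly(R_0)$. The depth is therefore polynomial. Each level has at most $e^{8\Psi_0}=\poly(M)$ internal nodes, so the size is polynomial too.

To show that little mass reaches the small leaves, we define a potential. Let $\D_\square$ be $\Dx$ conditioned on the outcomes of the Rule 1 splits above the node. In case (I), let
\[
\TC(Q)=\KL\big(Q\,\big\|\,\textstyle\bigotimes_iQ_i\big)=\KL(Q\|\Dx)-\sum_i\KL\big(Q_i\|(\Dx)_i\big)
\]
be the total correlation, where subscripts denote coordinate marginals. In case (II), let $\TC=0$. Finally, let
\[
F(Q)=\max_{\|\A\|_{\rm op}\le1/\kappa}\big\{\langle\A,\B(Q)\rangle-\kappa\|\A\|_F^2\big\},
\]
where $\A$ ranges over symmetric matrices. The function $F$ is convex and nonnegative. By Fact~\ref{fact:hw} and the Donsker--Varadhan inequality, $F(Q)\le\KL(Q\|\Dx)$. Thus
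\[
\Psi=\Gamma\,\KL(Q\|\D_\square)+\TC(Q)+\big(\KL(Q\|\Dx)-F(Q)\big)
\]
is nonnegative at every node and at most $\Psi_0$ at the root.

\begin{claim}\label{cl:drop}
Consider a split with $p=Q(E)$. The weighted average of $\Psi$ over the two children is at most $\Psi-\Ent(p)$. For Rule 1, it is at most $\Psi-\Ent(p)-p$.
\end{claim}

\begin{proof}
On average, a split increases the relative entropy to a fixed distribution by exactly $\Ent(p)$. In case (I), it changes $\TC$ by $\Ent(p)-\sum_iI(x_i;\ind_E)$. By convexity, it does not decrease $F$.

\emph{Rule 1.} Under $\D_\square$, the unpinned coordinate $x_i$ is conditioned only on upper bounds for $|x_i|$. Hence $p':=\D_\square(E)\le Kt^{-2-\rho}$. By the chain rule, $\KL(Q\|\D_\square)$ decreases on average by
\[
p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ \ge\ p\log\frac p{ep'}\ \ge\ p\log\frac{t^{\rho/2}}{eK}\ \ge\ \frac\rho4\,p\log t .
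\]
Also $\Ent(p)\le3p\log t$. So the first term of $\Psi$ decreases by at least $10p\log t\ge3\Ent(p)+p$, while the other two increase by at most $2\Ent(p)$ in total.

For the other two rules, it suffices to show that either $\sum_iI(x_i;\ind_E)$ or the average increase of $F$ is at least $(\Gamma+3)\Ent(p)$. Let $Q^E$ be $Q$ conditioned on $E$.

\emph{Rule 2.} Rule 1 does not apply, so integrating the tail gives $\E_Q|r_i|^q\le\delta$ for every unpinned $i$. Hence $\E_Qr_i^2$ and $\E_{Q^E}r_i^2$ are both at most $(\delta/p)^{2/q}$. Let $\Delta_i=\E_{Q^E}r_i-\E_Qr_i$. By Cauchy--Schwarz,
\[
\Delta_i^2\le2\big(\E_{Q^E}r_i^2+\E_Qr_i^2\big)\int\Big(\sqrt{\mathrm dQ^E_i}-\sqrt{\mathrm dQ_i}\Big)^2\le4(\delta/p)^{2/q}\,\KL(Q^E_i\|Q_i).
\]
Since $\ba\cdot\Delta\ge t$, the sum of $\Delta_i^2$ over the unpinned $i$ is at least $t^2\ge\tau^2p^{-2/q'}$. Therefore
\[
\sum_iI(x_i;\ind_E)\ge p\sum_i\KL(Q^E_i\|Q_i)\ge\frac{\tau^2\delta^{-2/q}}4\,p^{1-c}\ge(\Gamma+3)\Ent(p),
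\]
where the last step uses $\log(e/p)\le p^{-c}/c$.

\emph{Rule 3.} The maximizer $\A_*$ in $F(Q)$ is obtained by clipping the eigenvalues of $\B(Q)/(2\kappa)$ to $[-1/\kappa,1/\kappa]$. On the range of $\mathbf\Pi$, it equals $\B(Q)/(2\kappa)$ and has norm at most $1/(4\kappa)$. So $\A_*+\A/(2\kappa)$ is feasible. Use this matrix for the child $E$, and use $\A_*$ for the other child. The average of $F$ then increases by at least
\[
p\Big(\frac{\langle\A,\B(Q^E)\rangle}{2\kappa}-\langle\A,\A_*\rangle-\frac1{4\kappa}\Big)
=\frac p{2\kappa}\Big(\langle\A,\B(Q^E)-\B(Q)\rangle-\frac12\Big)\ge\frac{pt}{4\kappa}.
\]
Since $\Ent(p)\le p(1+t/\Lambda)\le2pt/\Lambda$, this is at least $(\Gamma+3)\Ent(p)$.
\end{proof}

Sum Claim~\ref{cl:drop} over the internal nodes, weighted by their masses. This shows that the entropy of the leaf reached by $\x\sim P$ is at most $\Psi_0$, and so is the expected number of coordinates pinned there. Call a leaf good if it has mass at least $e^{-8\Psi_0}$ and at most $8\Psi_0$ pinned coordinates. By Markov's inequality, the good leaves have total mass at least $3/4$.

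Fix a good leaf. Its distribution $Q$ is $Me^{8\Psi_0}$-smooth. Let $V_0$ be spanned by the pinned coordinate vectors, the range of $\I-\mathbf\Pi$, and $\bmu+\E_Q\br$. Each eigenvalue of $\B(Q)$ outside $[-1/2,1/2]$ contributes at least $1/(16\kappa)$ to $F(Q)\le\KL(Q\|\Dx)$. Hence $\dim V_0=O(\log M)$.

Let $\bv\perp V_0$ be a unit vector. Then $\bv\cdot\x=\bv\cdot\z+\bv\cdot(\br-\E_Q\br)$ and $0.4\le\E_Q(\bv\cdot\z)^2\le1.5$. No rule applies at the leaf, so integrating the tail bounds in Rules 2 and 3 gives
\[
\mathrm{Var}_Q(\bv\cdot\br)\le\tau^2(1+32/\rho)+8p_0R_0^2\le\tfrac1{100},\qquad\mathrm{Var}_Q\big((\bv\cdot\z)^2\big)\le5\Lambda^2 .
\]
Thus $\E_Q(\bv\cdot\x)^2\le2$ and $\E_Q(\bv\cdot\z)^4\le8\Lambda^2$. Let $\pi=Q(|\bv\cdot\x|\ge1/4)$. Splitting the expectation according to this event,
\[
0.4\le\E_Q(\bv\cdot\z)^2\le\tfrac2{16}+\tfrac2{100}+\sqrt{8\Lambda^2\pi}.
\]
So $\pi\ge1/(128\Lambda^2)$, and \eqref{eq:sharp} holds with $\lambda=1/(1024\Lambda^2)$.
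\end{proof}

\section{Efficient Constant-Factor Approximation}

\subsection{Weak Learning under Smooth Distributions}

\begin{theorem}\label{thm:weak}
There are constants $\eta,\gamma>0$ with the following property. Let $P$ be an $M$-smooth distribution on $\R^d\times\{\pm1\}$, and let $W\ge2$. Suppose that $P(y\,u^*(\x)<1)\le\eta$ for some affine $u^*$ with $\|u^*\|\le W$. Using $\poly(d,M)$ samples and time $\poly(d,M,\log W)$, one can find $g:\R^d\to[-1,1]$ with $\E_P[y\,g(\x)]\ge\gamma$. The failure probability can be made any inverse polynomial in $dM$.
\end{theorem}

We first work in a single good leaf, with $Q$, $V_0$, $k$ and $\lambda$ as in Proposition~\ref{prop:part}. Fix the constants
\[
\theta=\min\{\theta_0,\lambda/10\},\qquad\beta=\theta^2,\qquad R=1000/\beta,
\]
and choose $\eta_1>0$ with $R\eta_1+\sqrt{3\eta_1}\le\beta/100$. Write $[t]$ for $t$ clipped to $[-R,R]$.

Draw a sample $S$ of polynomial size from the leaf. Call an affine function $u$ \emph{flat} if $\Pr_S[|u|>\theta]\le2\theta$. By uniform convergence, the following hold with high probability.
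\begin{itemize}
\item[(a)] Every $\bv\perp V_0$ has $\E_S(\bv\cdot\x)^2\le3\|\bv\|_2^2$ and $\E_S|\bv\cdot\x|\ge\lambda\|\bv\|_2$.
\item[(b)] Every flat $u$ has $Q(|u|>\theta)\le4\theta$.
\item[(c)] For every affine $u$, the sample mean of $y\,[u(\x)]$ is within $\beta/8$ of its mean in the leaf.
\end{itemize}

The following lemma is the exhaustive search. Its cost does not grow exponentially with $\log W$.

\begin{lemma}\label{lem:list}
Let $V$ be a subspace of dimension at most $n$, where $n\ge1$. In time $2^{O(n)}\poly(d,|S|,\log(WR_0))$, one can compute a list $\mathcal U$ of $2^{O(n)}$ affine functions with weight vectors in $V$ and norms at most $2W$. With probability at least $1/2$, every affine $u$ with weight vector in $V$ and $\|u\|\le W$ has some $\ell\in\mathcal U$ with $\E_S|[\ell]-[u]|\le\beta/10$.
\end{lemma}

\begin{proof}
Let $\zeta=\beta/30$. For affine $\ell,u$ with weight vectors in $V$, the set $\{|[\ell]-[u]|>\zeta\}$ is a Boolean combination of $O(1)$ halfspaces in dimension $n$. These sets have VC dimension $O(n)$. By the $\eps$-net theorem~\cite{HW87}, with probability at least $1/2$ a random choice of $O(n)$ points of $S$ meets every such set of $S$-measure above $\zeta/R$.

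Cover the real line by $O(1)$ overlapping intervals, on each of which $[\cdot]$ varies by at most $\zeta$. Choose them so that every real number lies at least $\zeta/4$ inside one of them. For each assignment of intervals to the chosen points, use the ellipsoid method to look for an affine $\ell$, with weight vector in $V$ and $\|\ell\|\le2W$, whose values lie in the assigned intervals. Given $u$, one of these programs is satisfied by $u$ with slack. Its solution $\ell$ has $|[\ell]-[u]|\le\zeta$ on the chosen points, so $\E_S|[\ell]-[u]|\le\zeta+2R\cdot\zeta/R=\beta/10$.
\end{proof}

We amplify the success probability by taking the union of independent lists.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Weak Learning in a Good Leaf}

\smallskip
Set $N=\lceil C_0k\rceil$ and $u_1=\dots=u_N=0$. Let $\w_j$ denote the weight vector of $u_j$. Let $\ba$ maximize $\E_S[y\,\ba\cdot\x]$ subject to $\ba\perp V_0$ and $\|\ba\|_2\le1$. Repeat:
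\begin{enumerate}
\item Set $V=V_0+\mathrm{span}(\w_1,\dots,\w_N)$, and compute the list $\mathcal U$ of Lemma~\ref{lem:list}.
\item If some $u\in\mathcal U\cup\{\ba\cdot\x\}$ has $\E_S\big(y\,[u]\big)\ge\beta/4$, return $[u]/R$.
\item For each $\ell\in\mathcal U$, find $\bv_\ell$ that minimizes $\E_S|[\ell]+\bv\cdot\x|$ over $\bv\perp V$ with $\|\bv\|_2\le1$, up to an additive $\beta/10$.
\item Find $\ell$ such that $\|\bv_\ell\|_2\ge1/2$ and $u_{N+1}:=\ell+\bv_\ell\cdot\x$ is flat. If there is none, return $0$.
\item With $\G'=\sum_{j\le N+1}\w_j\w_j^\top$, delete the $u_j$ that minimizes $\w_j^\top(\I+\G')^{-1}\w_j$, and renumber.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:rounds}
Under (b), Algorithm 1 stops within $O(k\log W)$ rounds.
\end{lemma}

\begin{proof}
Let $\G=\sum_{j\le N}\w_j\w_j^\top$. The component of $\w_{N+1}$ orthogonal to $V$ is $\bv_\ell$, and $V$ contains the range of $\G$. Hence
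\[
\frac{\det(\I+\G')}{\det(\I+\G)}=1+\w_{N+1}^\top(\I+\G)^{-1}\w_{N+1}\ge1+\|\bv_\ell\|_2^2\ge\frac54 .
\]
All $N+1$ functions are flat. By Lemma~\ref{lem:flat}, the deleted one has $\w_j^\top(\I+\G')^{-1}\w_j\le1/10$, so deleting it multiplies the determinant by at least $9/10$. Each completed round therefore multiplies $\det(\I+\G)$ by at least $9/8$. By Hadamard's inequality, $\det(\I+\G)\le(1+(2W+1)^2)^N$ throughout.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that (a) holds, that every list $\mathcal U$ has the property in Lemma~\ref{lem:list}, and that $\Pr_S[y\,u^*<1]\le\eta_1$. Then Algorithm 1 does not return $0$.
\end{lemma}

\begin{proof}
Fix a round, and let $\w^*$ be the weight vector of $u^*$. Set $m=\max\{1,\mathrm{dist}(\w^*,V)\}$ and write
\[
u^*(\x)/m=u(\x)+\bv\cdot\x,
\]
where $u$ has weight vector in $V$ and $\bv\perp V$. Then $\|u\|\le W$ and $\|\bv\|_2\le1$. Let $\ell\in\mathcal U$ approximate $u$ as in Lemma~\ref{lem:list}, and let $s=[u]+\bv\cdot\x$.

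\emph{Case 1: $\E_S|s|\ge\beta$.} Where $|\bv\cdot\x|<R$, the functions $s$ and $u^*$ have the same sign. Where $|\bv\cdot\x|\ge R$, we have $|s|\le2|\bv\cdot\x|$, and by (a) these points contribute at most $6/R$ to $\E_S|s|$. The points with $y\,u^*<1$ contribute at most $R\eta_1+\sqrt{3\eta_1}$. Therefore
\[
\E_S(y\,s)\ge\E_S|s|-2\big(6/R+R\eta_1+\sqrt{3\eta_1}\big)\ge0.9\beta .
\]
If $\E_S(y\,[u])\ge0.45\beta$, then $\ell$ passes the test in Step 2. Otherwise $\E_S(y\,\ba\cdot\x)\ge\E_S(y\,\bv\cdot\x)\ge0.45\beta$. Clipping $\ba\cdot\x$ changes this by at most $3/R$, so $\ba\cdot\x$ passes the test.

\emph{Case 2: $\E_S|s|<\beta$.} If $m=1$, then $|s|\ge1$ wherever $y\,u^*\ge1$ and $|\bv\cdot\x|\le R-1$. This happens on more than half of $S$, a contradiction. So $m>1$ and $\|\bv\|_2=1$.

The vector $\bv$ is feasible in Step 3 with value at most $1.1\beta$, so $\bv_\ell$ has value at most $1.2\beta$. The error bound in (a) now gives
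\[
\lambda\|\bv-\bv_\ell\|_2\le\E_S|(\bv-\bv_\ell)\cdot\x|\le2.3\beta ,
\]
and hence $\|\bv_\ell\|_2\ge1/2$. Moreover, $\E_S|[\ell]|\le1.2\beta+\sqrt3\le2$. By Markov's inequality,
\[
\Pr_S\big[|\ell+\bv_\ell\cdot\x|>\theta\big]\le\Pr_S\big[|\ell|\ge R\big]+\Pr_S\big[|[\ell]+\bv_\ell\cdot\x|>\theta\big]\le\frac2R+\frac{1.2\beta}\theta\le2\theta .
\]
So Step 4 succeeds if it is reached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Since $\E_P\|\x\|_2^2\le Md$, the ball of radius $R_0=\sqrt{2Md}$ has mass at least $1/2$. Set $g=0$ outside the ball, and condition on the ball. The resulting distribution is $2M$-smooth, and the event $y\,u^*<1$ has probability at most $2\eta$ under it. Apply Proposition~\ref{prop:part}. On each good leaf, let $g$ be the output of Algorithm 1, and let $g=0$ on the other leaves. The running time is polynomial, by Lemma~\ref{lem:rounds} and because $\dim V=O(\log M)$.

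Take $\eta=\eta_1/16$. The leaves in which $y\,u^*<1$ has conditional probability above $8\eta$ have total mass at most $1/4$. So the remaining good leaves have mass at least $1/2$, and with high probability Lemma~\ref{lem:progress} applies in each of them. By (c), the correlation of $g$ with $y$ is at least $\beta/(8R)$ in these leaves, and it is nonnegative in all others. Thus $\gamma=\beta/(32R)$ works.
\end{proof}

\subsection{From Weak Learning to $L_2^2$ Loss Minimization}

\begin{lemma}\label{lem:boost}
Let $(\x,y,\omega)\in\R^d\times\{\pm1\}\times[0,1]$ be jointly distributed with $\x\sim\Dx$. Let $u^*$ be affine with $\|u^*\|\le W$, and put $e^*=\E[\omega\,\ind\{y\,u^*(\x)<1\}]$. For $\eps'\le1/3$, using $\poly(d/\eps')$ samples and time $\poly(d,1/\eps',\log W)$, one can find with high probability a classifier $c$ with
\[
\E[\omega\,\ind\{c(\x)\ne y\}]\le e^*/\eta+5\eps' .
\]
\end{lemma}

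\begin{proof}
We use the MadaBoost potential~\cite{DW00,KK09}. Let $\phi(t)=e^{-t}$ for $t\ge0$ and $\phi(t)=1-t$ for $t<0$. For $H:\R^d\to\R$, let
\[
\Phi(H)=\E[\omega\,\phi(yH)],\qquad\omega_H=\omega\min\{1,e^{-yH}\},\qquad m(H)=\E\,\omega_H .
\]
The weighted error of $\mathrm{sign}(H)$ is at most $m(H)$.

Start from $H=0$. In each round, estimate $m(H)$ to within $\eps'$, and stop if the estimate is at most $2\eps'$. Otherwise $m(H)\ge\eps'$. The distribution reweighted by $\omega_H$ is then $(1/\eps')$-smooth and can be sampled by rejection. Run the algorithm of Theorem~\ref{thm:weak} on it to obtain $g$, and replace $H$ by $H+\gamma\eps'g$.

Whenever $m(H)\ge e^*/\eta$, the hypothesis of Theorem~\ref{thm:weak} holds, so $\E[\omega_Hy\,g]\ge\gamma\eps'$. Since $\phi'$ is $1$-Lipschitz, $\Phi$ then decreases by at least $(\gamma\eps')^2/2$. We have $\Phi(0)\le1$ and $\Phi\ge0$. So within $2/(\gamma\eps')^2+1$ rounds, some iterate has $m(H)\le\max\{e^*/\eta,3\eps'\}$. Output the sign of the iterate with the smallest estimate.
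\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ be a sufficiently large multiple of $1/(\eta\eps)$. Consider the levels $s=(j-1/2)/n$ for $j=1,\dots,n$. At level $s$, give an example the weight $|y-s|$ and the label $y_s=1$ if $y>s$, and $y_s=-1$ otherwise.

Fix a neuron $f(\x)=\sigma(\w\cdot\x)$ with $\Ltwo(f)\le\opt+1/n$. If $\sigma(t_s)=s$ for some $t_s\in[-n,n]$, let $u_s(\x)=\alpha n(\w\cdot\x-t_s)$. Otherwise $\sigma-s$ has constant sign on $[-n,n]$, and we let $u_s=\pm1$ be that sign. In both cases $\|u_s\|\le W:=2\alpha n^2$.

Suppose that $|\w\cdot\x|\le n$, which fails with probability at most $1/n^2$. Then $y_su_s(\x)<1$ is possible only if $s$ lies between $y$ and $f(\x)$, or if $|f(\x)-s|<1/n$. The latter holds for at most two levels. Summing an arithmetic progression, the errors $e_s^*=\E[|y-s|\,\ind\{y_su_s<1\}]$ satisfy
\begin{equation}\label{eq:levels}
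\frac2n\sum_se_s^*\le\E[(f(\x)-y)^2]+O(1/n).
\end{equation}

Apply Lemma~\ref{lem:boost} at each level with $\eps'=\eps/20$ to obtain classifiers $c_s$. Output
\[
h(\x)=\frac1n\,\big|\{s:c_s(\x)=1\}\big| .
\]
Suppose that $h(\x)>y$. Then at least $n(h(\x)-y)-1$ levels $s>y$ have $c_s(\x)=1\ne y_s$. Any $j$ distinct levels above $y$ have total weight at least $j(j-1)/(2n)$. The case $h(\x)<y$ is symmetric. Hence, pointwise,
\[
(h(\x)-y)^2\le\frac2n\sum_s|y-s|\,\ind\{c_s(\x)\ne y_s\}+O(1/n).
\]
Taking expectations and using \eqref{eq:levels}, we obtain
\[
\Ltwo(h)\le\frac\opt\eta+10\eps'+O\Big(\frac1{\eta n}\Big)\le\frac\opt\eta+\eps .\qedhere
\]
\end{proof}

\section{Hardness of Proper Learning}

We reduce from minimum vertex cover in $k$-uniform hypergraphs. For every $k\ge3$, this problem is NP-hard to approximate within a factor $k-2$~\cite{DGKR05}. Each feature will take a large value with polynomially small probability, and the hypergraph will be encoded in the labels of the resulting sparse patterns.

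\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $k\ge48C+2$ and set $s=k+2$. Take a $k$-uniform hypergraph with $n$ vertices and at least one edge. Create coordinates $(v,j)$ and $(e,j)$ for every vertex $v$, edge $e$ and \emph{column} $j\in\{1,\dots,s\}$. Let $d$ be the number of coordinates. A \emph{pattern} is a set of coordinates. The \emph{special} patterns are $\emptyset$ and
\[
S_v=\{(v,j):j\le s\},\qquad N_e=\{(e,j):j\le s\},\qquad T_{e,j}=\{(e,j)\}\cup\{(v,j):v\in e\}.
\]

\begin{claim}\label{cl:pat}
With probability at least $0.9$, one can find in polynomial time integers $a_i$ of polynomial magnitude with the following property. A pattern $Z$ with $|Z|\le s$ has $a(Z):=\sum_{i\in Z}a_i=0$ if and only if it is special.
\end{claim}

\begin{proof}
For $j<s$, choose the $a_{v,j}$ independently and uniformly from $\{1,\dots,10(d+1)^s\}$. Set $a_{v,s}=-\sum_{j<s}a_{v,j}$ and $a_{e,j}=-\sum_{v\in e}a_{v,j}$. The special patterns then have sum zero.

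For any pattern $Z$, define vectors indexed by the vertices:
\[
\mathbf c_j=\sum_{(v,j)\in Z}\ind_{\{v\}}-\sum_{(e,j)\in Z}\ind_e .
\]
As a linear form in the random choices, $a(Z)$ vanishes identically if and only if $\mathbf c_1=\dots=\mathbf c_s$. Suppose that it does, and that $|Z|\le s$. If the common vector is nonzero, then each column contains exactly one element of $Z$, so $Z$ is some $S_v$ or $N_e$. If the common vector is zero, then $Z$ is a disjoint union of patterns $T_{e,j}$. There is at most one of these, since $2(k+1)>s$. So $Z$ is special. A union bound over the at most $(d+1)^s$ other patterns finishes the proof.
\end{proof}

\emph{The distribution.} Set
\[
J=3s\sum_i|a_i|+3d,\qquad\Delta=\lceil49Cn\rceil,\qquad p=(d\Delta J^{\lceil r\rceil})^{-(s+1)},\qquad\eps=p^s .
\]
Let $p_i=p$ for vertex coordinates and $p_i=\Delta p$ for edge coordinates. Let $Z$ contain each $i$ independently with probability $p_i$, and let $\xi_i$ be independent uniform signs. The feature $x_i$ is the standardized version of $X_i=\xi_i+J\ind\{i\in Z\}$. Since $J^rp_i\le1$, we have $\mathrm{Var}(X_i)\in[1,2]$ and $\E|x_i|^r\le3^r$.

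Set $y=1$ if $Z$ is some $T_{e,j}$, or if $|Z|\le s$ and $a(Z)>0$. Set $y=0$ otherwise. We have $\Pr[|Z|>s]\le(d\Delta p)^{s+1}\le p^s$. Each pattern $Z$ has probability between $\frac12\prod_{i\in Z}p_i$ and $\prod_{i\in Z}p_i$.

\emph{Completeness.} Let $U$ be a minimum vertex cover. Let $w_i=3sa_i+3$ if $i=(v,j)$ with $v\in U$, and let $w_i=3sa_i$ otherwise. Consider the neuron that clips $-1+\sum_iw_iX_i/J$ to $[0,1]$. Since $\sum_i|w_i|\le J$, this neuron is allowed when $\alpha=2$, and the signs $\xi_i$ change its argument by at most one.

Suppose that $|Z|\le s$ and that $Z$ is not $S_v$ with $v\in U$. Then $-1+\sum_{i\in Z}w_i$ is at least $2$ when $y=1$, and at most $-1$ when $y=0$. The neuron is therefore exact on all these patterns, and $\opt\le(|U|+1)p^s\le2|U|p^s$.

\emph{Soundness.} Suppose that $\hat h=\hat\sigma(\hat\w\cdot\x)$ has loss at most $C\,\opt+\eps\le3C|U|p^s$. Let $\x_Z$ be the point obtained from the pattern $Z$ by setting all $\xi_i$ to zero. Say that $Z$ is \emph{missed} if $\ind\{\hat h(\x_Z)>1/2\}$ differs from its label. Because $\hat\sigma$ is monotone and $\xi$ is symmetric, the conditional loss on a missed pattern is at least $1/8$. A missed pattern thus contributes at least $\frac1{16}\prod_{i\in Z}p_i$ to the loss.

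For $\emptyset$, $N_e$ and $T_{e,j}$, this contribution is at least $\Delta p^s/16>3Cnp^s$. So none of these patterns is missed, and at most $48C|U|$ patterns $S_v$ are missed. For every edge $e$,
\[
\sum_{j=1}^s\x_{T_{e,j}}=\x_\emptyset+\x_{N_e}+\sum_{v\in e}\x_{S_v},
\]
and both sides have $s$ terms. The sets $\{\hat h>1/2\}$ and $\{\hat h\le1/2\}$ are convex and disjoint. All points on the left lie in the first set, so the points on the right cannot all lie in the second. Hence $S_v$ is missed for some $v\in e$. The vertices with $S_v$ missed therefore form a cover of size at most $48C|U|\le(k-2)|U|$, and this cover can be computed from $\hat h$.
\end{proof}

\section{Conclusion}

For independent features, a moment of order $2+\rho$ suffices to learn every monotone neuron to within a constant factor in polynomial time. No margin condition is needed, but the learner cannot be proper unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

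Our ratio and our exponent are large and depend on $K$ and $\rho$. In particular, we do not obtain a uniform constant for bits whose bias tends to zero. Whether a universal constant is achievable under all product distributions remains open. We also do not know whether a proper learner exists under Assumption~\ref{as} for the ReLU with arbitrary bias, since our reduction uses an activation that saturates on both sides.

\appendix

\section{Additional Comparison to Prior Work}\label{app:prior}

\paragraph{Comparison with \cite{WZDD23}.} That algorithm is proper, has sample complexity nearly linear in $d$, and needs no independence. Theorem~\ref{thm:main} has none of these advantages in case (I). It removes the margin condition and the slope condition, and it allows an unknown activation with an arbitrary bias. The idea of proving an error bound from weak moment information comes from that paper.

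\paragraph{Comparison with Other Learners.} For unknown activations, \cite{ZWDD24} obtains a constant factor under a slope condition and density bounds on low-dimensional projections. The learner of~\cite{GGKS23} needs only second moments, and its error for general Lipschitz activations scales as $\sqrt\opt$. For halfspaces, \cite{Zhe26} gives a proper constant-factor learner under log-concave marginals, a class incomparable with ours. The works \cite{DKM26,DIKM26} reach the better ratio $1+c$ for classification, under log-concave marginals and marginals that are smooth with respect to the Gaussian, in time quasipolynomial in $1/\eps$.

\paragraph{Origins of the Techniques.} Partitioning the space and learning on well-behaved regions is also the strategy of~\cite{DKM26,DIKM26}. Splitting along a polynomial of large variance follows the multifilter of~\cite{DKS18}. Paying for conditioning with an entropy potential is familiar from correlation rounding~\cite{BRS11}. Step 5 of Algorithm 1 is a determinant exchange of the kind used in optimal design~\cite{Fed72}. The representation of the square loss as a mixture of weighted classification losses is classical~\cite{EGJK16}.

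\section{Estimation and Unbounded Labels}\label{app:impl}

\paragraph{Building the Tree from Samples.} The construction in Proposition~\ref{prop:part} uses $\bmu$ and $\mathbf\Sigma$, which can be estimated from unlabeled samples of $\Dx$. It also uses node masses, moments of degree at most four of vectors bounded by $2R_0$, and probabilities of threshold events. It splits only nodes of mass $M^{-O(1)}$. With fresh samples at each node, all these quantities can be estimated to any inverse polynomial accuracy $\xi$, uniformly over the thresholds.

Every probability cutoff in the rules is at least $p_0$; in Rule 1 this holds because only $t\le R_0$ is relevant. Take $\xi$ polynomially smaller than $p_0$. When a rule fires, the true probability is then at least half its cutoff. When it does not fire, the true probability is at most twice its cutoff. This changes only the numerical constants.

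In the analysis of Rule 3, take $\mathbf\Pi$ and $\A_*$ from the estimate of $\B(Q)$. This $\A_*$ attains $F(Q)$ up to $\poly(d,R_0)\,\xi$, so the bound on the increase of $F$ changes by $\poly(d,R_0)\,\xi$. That is negligible compared with the increase itself, which is $\Omega(p_0)$. The variance bounds at the leaves change by a similarly negligible amount.

\paragraph{Unbounded Activations and Labels.} Let $y\in\R$ be arbitrary. Let $f(\x)=\sigma(\w\cdot\x)$, where $\|\w\|_2=1$ and $\sigma:\R\to\R$ is non-decreasing and $\alpha$-Lipschitz with $|\sigma(0)|\le\alpha$. Then $\E|f|^{2+\rho}=O(\alpha^{2+\rho})$, by Rosenthal's inequality in case (I) and by concentration in case (II).

Let $\bar f$ and $\bar y$ denote $f$ and $y$ clipped to $[-B,B]$. For some $B=\poly(\alpha/\eps)$, we have $\|f-\bar f\|_{L_2}^2\le\eps$. Clipping is a contraction, so $\|\bar f-\bar y\|_{L_2}\le\|f-y\|_{L_2}$. Apply Theorem~\ref{thm:main} to $\bar y$ rescaled to $[0,1]$, with accuracy $\eps/(4B^2)$, and scale the output $h$ back. By the triangle inequality,
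\[
\|h-y\|_{L_2}\le\|h-\bar y\|_{L_2}+2\|f-y\|_{L_2}+\sqrt\eps .
\]
Hence $\Ltwo(h)=O(\Ltwo(f)+\eps)$, in time $\poly(d,\alpha,1/\eps)$. This covers ReLUs with any polynomially bounded weights and bias, with a ratio that depends on neither.

\end{document}
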